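# Monitoring Linear-time Temporal Logic with Small Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** LTL₃ has a compositional semantics in terms of definitive prefix sets. We ask whether its monitors can be compositional too. We allow any finite number of deterministic finite-state components, arranged in $d$ layers, each reading the trace and the layers below it. We measure a formula by its number $n$ of *obligations*, the distinct subformulae that formula progression can leave pending, and allow any finite set of atomic propositions. For $1\le d\le n/5$, we show that the largest component needs $(2d)^{\Theta(n/d)}$ bits of memory in the worst case. When $d$ and $n/d$ both tend to infinity, the answer is $d^{(1+o(1))n/d}$. Thus any fixed depth forces a component with doubly exponentially many values, and polynomial memory per component forces linear depth. On the other hand, $2n-1$ layers of three-valued components always suffice.

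## 1 Introduction

A runtime monitor for Linear-time Temporal Logic (LTL) sees only a finite part of an infinite behaviour. In the logic LTL₃ of Bauer et al. [BLS11], it must report whether that part already establishes the formula, already refutes it, or does neither. A finite automaton can do this, but it may have to be doubly exponentially larger than the formula [KV01].

Amjad, van Glabbeek and O'Connor [AGO24, AGO26] show that LTL₃ has an inductive semantics, in which the definitive prefixes of a formula are built from the meanings of its parts. They also suggest decomposing a property, monitoring the pieces separately, and combining the answers [AGO24, Section 6.3]. Their semantics does not itself provide such an implementation, because its *definitive union* consults all infinite extensions of the observation. This leads to our question: **can the monitor for a formula be assembled from small monitors, and how deeply must they be stacked?**

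The familiar lower bounds concern the total memory of a monitor, so they leave open that it could be spread over many tiny components. Krohn–Rhodes theory [KR65, MP90] does provide tiny components, but its bounds are stated in terms of the doubly exponential automaton. The closest work is on separating words [Ebr18, Nic26], and corresponds to a single layer of independent components. We know of no earlier trade-off between depth and component size for LTL monitors.

We determine this trade-off. Let $B(n,d)$ be the number of bits per component needed, in the worst case, to monitor a formula with $n$ obligations using $d$ layers. These notions are defined in Sections 2 and 3. We prove that

$$(2d)^{n/(20d)}\;\le\;B(n,d)\;\le\;(2d)^{7n/d}\qquad(1\le d\le n/5),$$

and that $\log B(n,d)\sim (n/d)\log d$ when $d$ and $n/d$ tend to infinity. One might expect that giving each layer $n/d$ obligations would cost $2^{O(n/d)}$ bits. The factor $\log d$ in the exponent shows that no such scheme works in general.

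In Section 4 we describe formula progression by *triangular maps*, and find one formula that realises all of them. Section 5 proves the upper bound, using a representation of these maps in which composition is local. Section 6 proves the lower bound. Finally, Section 7 relates our results to earlier work and describes the limits of the model.

## 2 Linear-time Temporal Logic

We follow the notation of [AGO24]. Formulae over a finite set $A$ of atomic propositions are given by

$$\varphi,\psi::=\top\mid a\mid\neg\varphi\mid\varphi\wedge\psi\mid\bigcirc\varphi\mid\varphi\,\mathcal U\,\psi,$$

with the other Boolean connectives as abbreviations. A *state* is an element of $\Sigma=\mathcal P(A)$, and a *trace* is a sequence of states. Satisfaction on infinite traces is standard, with $\mathcal U$ the strong, non-strict until.

A finite trace $t$ belongs to the definitive set $[\![\varphi]\!]_3\,\mathtt T$ iff all its infinite extensions satisfy $\varphi$, and to $[\![\varphi]\!]_3\,\mathtt F$ iff none does [AGO24, Theorems 4 and 6]. The *verdict* of $\varphi$ on $t$ is $\mathtt T$ or $\mathtt F$ in these two cases, and $\mathtt ?$ otherwise.

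The *obligations* of $\varphi$ are $\varphi$ itself, its subformulae of the form $\chi\,\mathcal U\,\chi'$, and the formulae $\chi$ for which $\bigcirc\chi$ is a subformula. Repeated formulae are counted once. Formula progression only ever produces Boolean combinations of obligations. Their number is at most the length of $\varphi$, and we treat length itself in Section 6.4. All logarithms are to base two.

## 3 Monitor Networks

A *network* of *depth* $d$ over a finite alphabet $\Gamma$ is a finite collection of *components*. Each component has:

- a finite set of *values*, one of which is initial;
- a *layer* in $\{1,\dots,d\}$;
- an update function, which gives its next value from the input letter, its own value, and the values of all components in strictly lower layers.

A *configuration* assigns a value to each component, and all components are updated together on each letter. Letting them also read the updated values of lower layers would add no power. A network has *memory* $b$ if every component has at most $2^b$ values. Layers may be empty, and a network of depth $0$ has no components.

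A network over $\Sigma$ *monitors* $\varphi$ if the verdict on every finite trace is a function of the configuration that the trace leads to from the initial one. We place no restriction on this function, on the update functions, or on the number of components. Depth one therefore covers every way of running finitely many deterministic finite-state monitors independently and combining their answers.

We define $B(n,d)$ as the least integer $b$ such that every formula with at most $n$ obligations is monitored by a network of depth $d$ and memory $b$.

Write $y\cdot w$ for the configuration reached from $y$ by reading the word $w$. Write $u\sim_N v$ if $y\cdot u=y\cdot v$ for every configuration $y$ of $N$. This relation is a congruence for concatenation.

**Theorem 1 (Change of alphabet).** *Let $N$ be a network over $\Gamma$, and let $\eta_1,\dots,\eta_K:\Delta^*\to\Gamma^*$ be homomorphisms. There is a network $N'$ over $\Delta$, of the same depth and memory, such that $u\sim_{N'}v$ implies $\eta_i(u)\sim_N\eta_i(v)$ for all $i$.*

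*Proof.* Take $K$ disjoint copies of $N$. On a letter $a$, copy $i$ does what $N$ does on the word $\eta_i(a)$. This is a permitted update, since the value of a component after a fixed word depends only on its own starting value and those in lower layers. ∎

## 4 Triangular Maps

A map $f:\{0,1\}^n\to\{0,1\}^n$ is *triangular* if, for each $k$, its $k$th output bit depends only on the first $k$ input bits and is monotone in the $k$th. We write $W_n$ for the set of these maps. It includes all constant maps.

A *label* is a monotone function on $\{0,1\}$: the identity $\mathrm{id}$ or one of the two constants. For $n\ge1$, a map is triangular iff it has the form

$$f(xy)=\lambda(x)\,f_x(y)\qquad(x\in\{0,1\},\ y\in\{0,1\}^{n-1})$$

for a label $\lambda$ and maps $f_0,f_1\in W_{n-1}$. By induction, $W_n$ is closed under composition. It is an iterated wreath product of the flip-flop monoid, and the connection between such products and temporal logic is classical [CPP93].

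### 4.1 From Formulae to Maps

List the obligations of $\varphi$ as $\psi_1,\dots,\psi_n$ in order of non-decreasing length, so that $\psi_n=\varphi$. For an infinite trace $w$, let $\tau(w)\in\{0,1\}^n$ record which of them hold on $w$. The following is a standard property of formula progression.

**Theorem 2 (Progression is triangular).** *For each state $\sigma$ there is a map $\delta_\sigma\in W_n$ such that $\tau(\sigma w)=\delta_\sigma(\tau(w))$ for all $w\in\Sigma^\omega$.*

*Proof.* For each subformula $\chi$, define a Boolean combination $\chi^\sigma$ of obligations. For $\top$ and for atoms, it is their truth value in $\sigma$. The operation commutes with $\neg$ and $\wedge$, and

$$(\bigcirc\chi)^\sigma=\chi,\qquad(\chi_1\,\mathcal U\,\chi_2)^\sigma=\chi_2^\sigma\vee\bigl(\chi_1^\sigma\wedge(\chi_1\,\mathcal U\,\chi_2)\bigr).$$

By induction, $\sigma w\models\chi$ iff $w\models\chi^\sigma$. The obligations used in $\chi^\sigma$ are proper subformulae of $\chi$, apart from the displayed positive occurrence of $\chi$ itself in the until case. Hence $\psi_1^\sigma,\dots,\psi_n^\sigma$ define a triangular map. ∎

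For $t=\sigma_1\cdots\sigma_\ell$, put $\delta_t=\delta_{\sigma_1}\circ\cdots\circ\delta_{\sigma_\ell}$. Note that a network reads $t$ from left to right, whereas these maps are applied from right to left.

The verdict on $t$ is $\mathtt T$ iff the last bit of $\delta_t(x)$ is $1$ for all $x\in\tau(\Sigma^\omega)$, and dually for $\mathtt F$. So a network monitors $\varphi$ whenever its configuration determines $\delta_t$. In fact a single component can maintain just the truth table of the last bit of $\delta_t$, which gives $B(n,1)\le2^n$.

### 4.2 From Maps to Formulae

Using atomic propositions $p_k,q_k,s_k,c_k$ for $1\le k\le n$, define

$$\begin{aligned}
\gamma_1&=\top,\\
\theta_k&=\neg(c_k\wedge\gamma_k)\;\mathcal U\;(s_k\wedge\gamma_k),\\
\gamma_{k+1}&=\gamma_k\wedge(p_k\to\bigcirc\theta_k)\wedge(q_k\to\neg\!\bigcirc\theta_k).
\end{aligned}$$

The formula $\theta_n$ has $O(n)$ distinct subformulae. Its obligations are exactly $\theta_1,\dots,\theta_n$.

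**Theorem 3 (Universality).** *For the formula $\theta_n$, every $f\in W_n$ equals $\delta_{\mathrm{enc}(f)}$ for some finite trace $\mathrm{enc}(f)$.*

*Proof.* For $x\in\{0,1\}^{k-1}$ and a bit $z$, let $\sigma(x,z)$ be the state consisting of the $p_i$ with $x_i=1$, the $q_i$ with $x_i=0$, and either $s_k$ (if $z=1$) or $c_k$ (if $z=0$). Its map overwrites bit $k$ with $z$ if the first $k-1$ bits are $x$, and changes nothing else.

Include $\sigma(x,z)$ in $\mathrm{enc}(f)$ whenever output bit $|x|+1$ of $f$ is constantly $z$ on inputs beginning with $x$. List these states by increasing $|x|$. As the maps are applied from right to left, each bit is rewritten while all earlier bits still have their original values. The composite is therefore $f$. ∎

In particular, $\theta_n$ is monitorable: appending $\mathrm{enc}(f)$ for a constant map $f$ makes any finite trace definitive.

## 5 Building Networks

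To maintain $\delta_t$, a network must repeatedly compose a stored map with a new one. We give a redundant representation of triangular maps for which the dependencies in this operation are acyclic.

### 5.1 Tables

A *table* $F$ of height $n$ assigns a label $F[\nu]$ to each word $\nu\in\{0,1,*\}^{<n}$. There is one table of height $0$. For $n\ge1$ we write $F=(\lambda,F_0,F_1,F_*)$, where $\lambda=F[\varepsilon]$ and $F_i[\nu]=F[i\nu]$. A table *denotes* the triangular map $\widehat F$ given by

$$\widehat F(xy)=\lambda(x)\;\widehat{F_*}\bigl(\widehat{F_x}(y)\bigr).$$

Intuitively, $F_0$ and $F_1$ describe the recent part of the trace, whose effect depends on the still unknown first bit. The subtable $F_*$ describes the older part, for which that bit has been settled.

The table of height $0$ is *proper*. A table $(\lambda,F_0,F_1,F_*)$ is proper if its three subtables are proper and $F_*$ denotes the identity whenever $\lambda=\mathrm{id}$. The table with $\mathrm{id}$ in every entry is proper and denotes the identity. Using it for $F_*$, we see by induction that every triangular map is denoted by a proper table.

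The product of tables is trivial at height $0$. For $F=(\lambda,F_0,F_1,F_*)$ and $G=(\kappa,G_0,G_1,G_*)$, define

$$F\cdot G=\begin{cases}
(\lambda,\;F_0\cdot G_0,\;F_1\cdot G_1,\;F_*)&\text{if }\kappa=\mathrm{id},\\[2pt]
(\lambda\circ\kappa,\;G_0,\;G_1,\;(F_*\cdot F_c)\cdot G_*)&\text{if $\kappa$ is the constant }c.
\end{cases}$$

**Theorem 4 (Composition).** *If $F$ and $G$ are proper, then $F\cdot G$ is proper and denotes $\widehat F\circ\widehat G$.*

*Proof.* By induction on the height, with two cases in the inductive step.

**Case $\kappa=\mathrm{id}$.** Here $G_*$ denotes the identity, so
$$\widehat F(\widehat G(xy))=\lambda(x)\,(\widehat{F_*}\circ\widehat{F_x}\circ\widehat{G_x})(y).$$
By the inductive hypothesis, this is the map denoted by $F\cdot G$, and the subtables of $F\cdot G$ are proper. The remaining condition for properness is inherited from $F$.

**Case $\kappa=c$.** Here
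$$\widehat F(\widehat G(xy))=\lambda(c)\,(\widehat{F_*}\circ\widehat{F_c}\circ\widehat{G_*}\circ\widehat{G_x})(y),$$
and the inductive hypothesis applies in the same way. The remaining condition is vacuous, as $\lambda\circ\kappa$ is constant. ∎

Write $\mu\preceq\nu$ if $\mu$ is obtained from a prefix of $\nu$, possibly empty or all of $\nu$, by replacing zero or more stars with bits. This is a partial order.

**Theorem 5 (Locality).** *The entry $(F\cdot G)[\nu]$ is determined by the entries $F[\mu]$ and $G[\mu]$ with $\mu\preceq\nu$.*

*Proof.* By induction on the height. Since $\varepsilon\preceq\nu$, the labels $\lambda$ and $\kappa$ are available, and so we know which case of the product applies.

**Case $\nu=\varepsilon$.** The entry is $\lambda\circ\kappa$.

**Case $\nu=x\nu'$ for a bit $x$.** The entry is $(F_x\cdot G_x)[\nu']$ or $G_x[\nu']$. It is determined by entries at words $x\mu'$ with $\mu'\preceq\nu'$, and these words lie below $\nu$.

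**Case $\nu=*\nu'$.** The entry is $F_*[\nu']$ or $((F_*\cdot F_c)\cdot G_*)[\nu']$. By two uses of the inductive hypothesis and transitivity, it is determined by entries at words $*\mu'$ and $c\mu'$ with $\mu'\preceq\nu'$. Both kinds of word lie below $\nu$. ∎

### 5.2 Dividing a Table into Layers

**Theorem 6 (Upper bounds).** *Every formula with at most $n$ obligations is monitored by:*

1. *a network of depth $2n-1$ whose components have three values each;*
2. *for each $d\ge1$, a network of depth $d$ and memory at most $2n(2\mathrm ed)^{\lceil n/d\rceil}$.*

*Both networks have $(3^n-1)/2$ components.*

*Proof.* Padding with unused bits if necessary, we may assume that $\delta_\sigma\in W_n$. Fix a proper table $G^\sigma$ denoting each $\delta_\sigma$. The network maintains a table $F$, initially filled with $\mathrm{id}$, and replaces it by $F\cdot G^\sigma$ on reading $\sigma$. By Theorem 4, the table denotes $\delta_t$ after the trace $t$, and so determines the verdict. It remains to distribute the entries. Let $|\nu|_*$ be the number of stars in $\nu$.

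For (1), give each entry $F[\nu]$ its own component, in layer $1+|\nu|+|\nu|_*\le 2n-1$. If $\mu\prec\nu$, then $\mu$ is in a strictly lower layer. The updates are therefore permitted by Theorem 5.

For (2), put $m=\lceil n/d\rceil$ and assign $\nu$ to layer $1+\lfloor|\nu|_*/m\rfloor\le d$. The component for $\nu$ stores its own copy of each $F[\mu]$ such that $\mu\preceq\nu$ and $\mu$ has the same layer as $\nu$. To update this copy it needs the entries $F[\mu']$ with $\mu'\preceq\mu$. Such a $\mu'$ is either in the same layer, in which case the component stores its entry, or in a lower layer, in which case the entry can be read from the component for $\mu'$.

Each stored word $\mu$ arises by choosing one of at most $n$ prefixes of $\nu$ and replacing fewer than $m$ stars with bits. So the number of stored entries is at most

$$n\sum_{i<m}2^i\binom ni\;\le\;n\,2^m\Bigl(\frac{\mathrm en}{m}\Bigr)^m\;\le\;n(2\mathrm ed)^m.$$

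Each entry takes two bits. ∎

## 6 Lower Bounds

Given a network with small components, we construct two traces that have opposite definitive verdicts but the same effect on the network. The construction deals with one layer at a time.

### 6.1 One More Layer

Let $I$ be a finite set. Suppose we are given a word $L_S$ for each $S\subseteq I$, a word $Q_i$ for each $i\in I$, and two words $\alpha,\beta$. We think of $L_S$ as listing the set $S$, and of $Q_i$ as asking about $i$.

A *query* is a pair $(S,i)$, written as the word $L_SQ_i$. It is a *hit* if $i\in S$. A *round* is a sequence of queries $\rho_1,\dots,\rho_\ell$, written as $\alpha\rho_1\cdots\rho_\ell\beta$. It is *dirty* if it contains a hit, and *clean* otherwise.

For a network $N$ of depth $d\ge1$, let $N^-$ be the network formed by its first $d-1$ layers. The next theorem adapts ideas from work on separating words [Ebr18, Nic26] to the presence of lower layers (see Section 7.2).

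**Theorem 7 (Hiding a clean round).** *Let $N$ have depth at least one and memory $b$, where $2b<|I|$. Suppose that all the words $L_S$ are $\sim_{N^-}$-equivalent. Then there are a concatenation $P$ of dirty rounds, a clean round $R$, and an integer $m\ge1$ such that $P(RP)^m\sim_N P$.*

*Proof.* We may assume that the top layer is non-empty, by adding a component with one value. For a component $C$ in that layer, let $\pi_C$ restrict a configuration to $C$ and the lower layers. Then $\pi_C(y\cdot w)$ is determined by $\pi_C(y)$ and $w$.

**Choosing $R$.** A *test* is a triple $(C,y,z)$ of a top-layer component and two configurations. We construct a clean round $R$ such that, for every test, some dirty round $R'$ satisfies

$$\pi_C(y\cdot R')=\pi_C(y\cdot R)\quad\text{and}\quad\pi_C(z\cdot R')=\pi_C(z\cdot R).\tag{1}$$

Enumerate the finitely many tests, and choose one query for each. Suppose that $\rho_1,\dots,\rho_{k-1}$ have been chosen and that the $k$th test is $(C,y,z)$. Put $w=\alpha\rho_1\cdots\rho_{k-1}$, and consider the pair

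$$\bigl(\pi_C(y\cdot wL_S),\ \pi_C(z\cdot wL_S)\bigr).$$

Its lower-layer values do not depend on $S$. It therefore takes at most $2^{2b}<2^{|I|}$ values, and two different sets $S,S'$ give the same pair. Exchanging them if necessary, choose $i\in S'\setminus S$, and let $\rho_k=L_SQ_i$. This query is not a hit.

Let $R$ be the round formed from all the chosen queries. For the $k$th test, replacing $\rho_k$ by the hit $L_{S'}Q_i$ gives a dirty round satisfying (1).

**Choosing $P$.** Among the concatenations of zero or more dirty rounds, choose $P$ so that the set
$$Y=\{y\cdot P\mid y\text{ a configuration}\}$$
is as small as possible. Put $m=|Y|!$. For any dirty round $R'$, the set $Y\cdot R'P$ is contained in $Y$. It is also the image of $PR'P$, so by minimality it equals $Y$. Hence $R'P$ permutes $Y$, and $(R'P)^m$ fixes $Y$ pointwise.

**The word $RP$ permutes $Y$.** It certainly maps $Y$ into $Y$. Suppose that $y,z\in Y$ and $y\cdot RP=z\cdot RP$. Given a top-layer component $C$, take $R'$ as in (1) for the test $(C,y,z)$. Then
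$$\pi_C(y\cdot R'P)=\pi_C(z\cdot R'P).$$
Reading a further $(R'P)^{m-1}$ preserves this equality, so $\pi_C(y)=\pi_C(z)$. As $C$ was arbitrary, $y=z$.

Consequently $(RP)^m$ fixes $Y$ pointwise, which says that $P(RP)^m\sim_NP$. ∎

### 6.2 Nesting the Construction

We now take $W_n$ itself as the alphabet. The *value* of a word $f_1\cdots f_\ell$ is $f_1\circ\cdots\circ f_\ell$. A word *yields* the bit $c$ if the last output bit of its value is $c$ on every input.

To apply Theorem 7, we record membership in $S$ using two words that the lower layers cannot distinguish. The index $i$ of a query must survive while these words are applied. Reserving $j$ fixed positions for it would allow only $2^j$ indices. Instead we let the index be *the set of reserved positions*, and run the inner words on whichever positions remain. This is the source of the factor $\log d$.

**Theorem 8 (Indistinguishable words).** *Let $r,j\ge1$ and $d\ge0$, put $n=r+d(j+2)$, and suppose that $2b<\binom{r+j}{j}$. For every network $N$ over $W_n$ of depth $d$ and memory $b$, there are words $u\sim_Nv$ such that $u$ yields $1$ and $v$ yields $0$.*

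*Proof.* By induction on $d$.

**Base Case ($d=0$).** All words are equivalent, so take two constant maps with different last bits.

**Inductive Case.** Put $n'=n-j-2$. Write a vector of length $n$ as $(X,h,o)$. Here $X\subseteq\{1,\dots,n'+j\}$ is the set of positions among the first $n'+j$ that hold a $1$, and $h,o$ are the last two bits. Let $I$ consist of the $j$-element subsets of $\{1,\dots,n'+j\}$. Since $n'\ge r$, we have $|I|>2b$.

*Embedding the inner words.* Let $J\in I$, and let $k_1<\dots<k_{n'}$ list $\{1,\dots,n'+j\}\setminus J$. For $f\in W_{n'}$, define a map $f^J$ on vectors $x=(X,h,o)$ as follows. If every element of $J$ below $k_i$ lies in $X$, then position $k_i$ receives bit $i$ of $f(x_{k_1}\cdots x_{k_{n'}})$. All other bits are unchanged. The condition concerns only earlier positions, so $f^J\in W_n$.

Extend this notation to words letter by letter. No map $f^J$ changes a position in $J$. Hence, for every word $w$:

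- if $J\subseteq X$, then $w^J$ acts as $w$ on the positions $k_1,\dots,k_{n'}$;
- otherwise, $w^J$ changes only positions outside $J$ and below $\min(J\setminus X)$.

Apply Theorem 1 to $N^-$ and the homomorphisms $w\mapsto w^J$, and apply the inductive hypothesis to the resulting network. We obtain words $w_0,w_1$ over $W_{n'}$ such that $w_c$ yields $c$ and

$$w_0^J\sim_{N^-}w_1^J\qquad\text{for all }J\in I.\tag{2}$$

*Items.* Let $\mathbf 0\in W_{n'}$ be the constant zero map. Let $\mathrm{rec}_J\in W_n$ set $h$ to $1$ if $J\cup\{k_{n'}\}\subseteq X$, and change nothing else. Define the word

$$\mathrm{item}(J,c)=\mathbf 0^J\;\mathrm{rec}_J\;w_c^J.$$

Applying its letters from right to left, we find that its value is

$$(X,h,o)\longmapsto\begin{cases}
(J,\;h\vee c,\;o)&\text{if }J\subseteq X,\\[2pt]
\bigl(X\setminus\{k\notin J\mid k<\min(J\setminus X)\},\;h,\;o\bigr)&\text{otherwise.}
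\end{cases}\tag{3}$$

*Queries.* Order $I$ lexicographically, so that $J'<J$ iff the least element of their symmetric difference lies in $J'$. For $S\subseteq I$, let $L_S$ concatenate one item for each $J\in I$, namely $\mathrm{item}(J,1)$ if $J\in S$ and $\mathrm{item}(J,0)$ otherwise. Write the items in decreasing order, so that they are applied in increasing order. By (2), all the words $L_S$ are $\sim_{N^-}$-equivalent. Let $Q_J$ be the letter $(X,h,o)\mapsto(J,h,o)$.

When the query $L_SQ_J$ is applied, it first sets $X=J$. By (3), its items then act as follows.

- An item for $J'<J$ changes nothing. Indeed, $J'\not\subseteq J$, and the sets $J$ and $J'$ agree below $\min(J'\setminus J)$.
- The item for $J$ sets $h$ to $1$ if $J\in S$, and changes nothing else.
- An item for $J'>J$ finds $X\subseteq J$. As $|J'|=|J|$, we have $J'\not\subseteq X$, so the item can only shrink $X$.

Thus a hit sets $h$ to $1$, any other query leaves $h$ unchanged, and no query changes $o$.

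*Rounds.* Let $\beta$ set $h$ to $0$, let $\alpha$ replace $o$ by $o\vee\neg h$, and let $\zeta$ set $o$ to $0$. All three maps are triangular. A clean round $\alpha\rho_1\cdots\rho_\ell\beta$ now sets $o$ to $1$, while a dirty round leaves $o$ unchanged.

Take $P$, $R$ and $m$ from Theorem 7. Then $u=P(RP)^m\zeta$ yields $1$, the word $v=P\zeta$ yields $0$, and $u\sim_Nv$. ∎

**Theorem 9 (Lower bound).** *Let $r,j,d\ge1$, put $n=r+d(j+2)$, and suppose that $2b<\binom{r+j}{j}$. For every network $N$ over the states of $\theta_n$, of depth $d$ and memory $b$, there are finite traces*

$$t\in[\![\theta_n]\!]_3\,\mathtt T\quad\text{and}\quad t'\in[\![\theta_n]\!]_3\,\mathtt F\quad\text{with}\quad t\sim_Nt'.$$

*Hence $B(n',d)\ge\frac12\binom{r+j}{j}$ whenever $n'\ge r+d(j+2)$.*

*Proof.* Extend $\mathrm{enc}$ from Theorem 3 to a homomorphism $W_n^*\to\Sigma^*$, so that $\delta_{\mathrm{enc}(w)}$ is the value of $w$. Theorems 1 and 8 give words $u$ and $v$, yielding $1$ and $0$, with $\mathrm{enc}(u)\sim_N\mathrm{enc}(v)$. The last bit of $\tau$ is the truth value of $\theta_n$. So every infinite extension of $t=\mathrm{enc}(u)$ satisfies $\theta_n$, and no infinite extension of $t'=\mathrm{enc}(v)$ does. ∎

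The two runs remain identical under every common continuation. Allowing the network to announce its verdicts late therefore does not help.

### 6.3 The Trade-off

**Theorem 10 (Depth against memory).**

1. *If $1\le d\le n/5$, then $(2d)^{n/(20d)}\le B(n,d)\le(2d)^{7n/d}$.*
2. *If $d\to\infty$ and $n/d\to\infty$, then $\log B(n,d)=(1+o(1))\,(n/d)\log d$.*
3. *For a single layer, $B(n,1)$ is $\Omega(2^n/\sqrt n)$ and at most $2^n$.*

*Proof.* Put $x=n/d$ and $L=\log(2d)$. Theorem 6 gives

$$\log B(n,d)\le1+\log x+\log d+(x+1)(L+\log\mathrm e).\tag{4}$$

For the lower bounds we use Theorem 9 and the inequality $\binom{r+j}{j}\ge(1+r/j)^j$.

**Part 1.** Since $x,L\ge1$, we have $\log x+\log d\le x+L-1\le xL$. The last term of (4) is at most $5xL$, so the total is at most $7xL$.

Now take $j=\lfloor n/(5d)\rfloor$ and $r=2dj$. Then $j\ge1$ and $r+d(j+2)\le5dj\le n$. Hence
$$B(n,d)\ge\tfrac12(2d+1)^j\ge\Bigl(\frac{2d+1}2\Bigr)^j\ge(2d)^{j/2}.$$
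Finally, $j\ge n/(10d)$.

**Part 2.** The right-hand side of (4) is $(1+o(1))\,x\log d$. Conversely, fix $0<\epsilon<1$, and take $r=\lceil\epsilon n\rceil$ and $j=\lfloor(n-r)/d\rfloor-2$. Then $j=(1-\epsilon-o(1))x$, which is eventually positive, and $r/j\ge\epsilon d$. Therefore
$$\log B(n,d)\ge j\log(\epsilon d)-1=(1-\epsilon-o(1))\,x\log d.$$
As $\epsilon$ was arbitrary, the claim follows.

**Part 3.** The upper bound was noted in Section 4.1. For $n\ge4$, take $j=\lfloor(n-2)/2\rfloor$ and $r=n-2-j$. This gives $B(n,1)\ge\frac12\binom{n-2}{j}=\Omega(2^n/\sqrt n)$. ∎

It follows that polynomial memory requires linear depth. If $d\le n/5$ and $B(n,d)\le n^c$, then Part 1 gives $x/20\le c(\log x+1)$, which bounds $x=n/d$ in terms of $c$. For constant memory $b\ge1$, Theorem 9 with $j=1$ and $r=2b$ shows that $d>(n-2b)/3$ is necessary. The depth $2n-1$ in Theorem 6 is therefore optimal up to a constant factor.

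The formula $\theta_n$ uses up to $4n$ atomic propositions, but two suffice at a constant cost in $n$. Number its propositions from $0$ to $4n-1$, and replace the $i$th by $\#\wedge\bigcirc^i a$. The resulting formula has at most $5n$ obligations. Encode a state $\sigma$ by a block of $4n$ states, with $\#$ only in the first and with $a$ spelling out $\sigma$. States without $\#$ leave the truth values of the modified $\theta_k$ unchanged, so the block acts on these values as $\delta_\sigma$. The proof of Theorem 9 then applies unchanged.

### 6.4 Formulae without Sharing

The formula $\theta_n$ has many repeated subformulae. The doubly exponential bound for fixed depth does not rely on this.

**Theorem 11 (Lower bound by length).** *For all $d,j\ge1$ there is a formula of length $O(dj)$, written out as a tree, that no network of depth $d$ and memory $b<2^{j-1}$ monitors.*

*Proof.* Let $\xi_0$ be an atomic proposition. Given $\xi_{d-1}$, take fresh propositions $\mathit{item}$, $\mathit{ask}$, $\mathit{start}$, $\mathit{stop}$, $\mathit{end}$ and $a_1,\dots,a_j$, and put

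$$\begin{aligned}
\mathit{hit}&=\mathit{item}\wedge\bigcirc\xi_{d-1}\wedge\bigwedge_{k\le j}\bigl(a_k\leftrightarrow(\neg\mathit{ask}\;\mathcal U\;(\mathit{ask}\wedge a_k))\bigr),\\
\xi_d&=\neg\mathit{end}\;\mathcal U\;\bigl(\mathit{start}\wedge(\neg\mathit{hit}\;\mathcal U\;\mathit{stop})\bigr).
\end{aligned}$$

Since $\xi_{d-1}$ occurs once, the length is $O(dj)$. We show by induction on $d$ that every network $N$ of depth $d$ and memory $b$ admits $\sim_N$-equivalent traces with verdicts $\mathtt T$ and $\mathtt F$ for $\xi_d$.

**Base Case ($d=0$).** Take one state containing $\xi_0$ and one not containing it.

**Inductive Case.** Restrict $N^-$ to states over the old propositions, and let $t,t'$ be the traces for $\xi_{d-1}$ given by the inductive hypothesis. They remain definitive over the larger alphabet.

Let $I=\mathcal P(\{a_1,\dots,a_j\})$, so that $|I|>2b$. The word $L_S$ lists, for each $i\in I$ in a fixed order, the state $\{\mathit{item}\}\cup i$, followed by $t$ if $i\in S$ and by $t'$ otherwise. These words are all $\sim_{N^-}$-equivalent. Put $Q_i=\{\mathit{ask}\}\cup i$, $\alpha=\{\mathit{start}\}$ and $\beta=\{\mathit{stop}\}$.

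Whatever follows a query, the formula $\mathit{hit}$ holds somewhere within it iff it is a hit. So a concatenation of rounds followed by $\{\mathit{end}\}$ has verdict $\mathtt T$ if some round is clean, and $\mathtt F$ otherwise. By Theorem 7, the traces $P(RP)^m\{\mathit{end}\}$ and $P\{\mathit{end}\}$ are as required. ∎

## 7 Discussion

### 7.1 Decomposing Properties

The decomposition suggested in [AGO24] is aimed at better presumptive answers. Suppose that such a scheme also retains the definitive answers of LTL₃, and uses finitely many independent deterministic finite-state monitors. By Theorem 10, in the worst case one of these monitors needs $\Omega(2^n/\sqrt n)$ bits, against $2^n$ bits for an undivided LTL₃ monitor. This holds however the pieces are chosen, even if they are not definable in LTL.

El-Hokayem and Falcone [EF18] use hierarchies of monitors in practice, partly to avoid doubly exponential synthesis. Our bounds give the worst-case cost of a hierarchy whose monitors run synchronously. Aceto et al. [AAF⁺19] compare single monitors with parallel ones that spawn further monitors during the run, whereas our components are fixed in advance.

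### 7.2 Separating Words and Prime Languages

Kupferman and Mosheiff [KM15] study when a regular language is an intersection of languages with smaller automata. Allowing arbitrary combinations, as our single layer does, leads to the problem of separating two words by a small automaton.

Ebrahimnejad [Ebr18] shows that reversing two words can change the size of the smallest separating automaton by an unbounded amount. Nicol [Nic26] obtains an exponential gap: two words act identically on all automata of size at most $s$, while their reversals are separated by one of size $O(\log s)$. The single-layer case of Theorem 7 is an argument of this kind, and we do not claim it as new. Diagonalising over runs, following two runs at once, and minimising an image all appear in [Ebr18, Lemmas 9, 17 and 20]. Our additions are the treatment of lower layers, the nesting within triangular maps, and the matching upper bound.

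### 7.3 Cascades

A network is a cascade in the sense of Krohn and Rhodes [KR65], in which each level is a direct product of arbitrarily many small automata. Maler and Pnueli [MP90] bound the size of cascade decompositions in terms of a given deterministic automaton. Borelli et al. [BBG⁺26] study a more succinct product and its translation into past-time LTL. Theorem 6 works directly from a future-time formula, which is how it achieves depth linear in that formula.

For past-time formulae, the monitors of Havelund and Roşu [HR02] already form a network, with one bit for each temporal subformula. Grouping $n$ such bits into $d$ layers gives memory $\lceil n/d\rceil$. The far larger cost in Theorem 10 arises because future obligations are evaluated in the direction opposite to that in which the trace arrives.

### 7.4 Limits of the Model

We charge for depth and for the memory of each component. We do not charge for the number of components, their wiring, or the final computation of the verdict. The networks of Theorem 6 have exponential total memory, which is unavoidable in the worst case [KV01]. Our lower bounds use very long traces, and do not apply to observations of bounded length or to randomised monitors.

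When a formula is measured by its written length $\ell$, and $d$ is at most a small constant multiple of $\ell$, Theorems 6 and 11 place the required memory between $2^{\Omega(\ell/d)}$ and $(2d)^{O(\ell/d)}$. We have not closed this gap.

## 8 Conclusion

The compositional semantics of LTL₃ has a compositional implementation with three-valued components, in depth linear in the number of obligations. With $d\le n/5$ layers, the worst-case memory of the largest component is $(2d)^{\Theta(n/d)}$ bits, and we have found the leading constant in the exponent when $d$ and $n/d$ both grow. It remains to determine whether the factor $\log d$ is needed for formulae without sharing, and which fragments of LTL admit shallow networks of small components.
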